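# Slower Optimization through Stale Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling coordinates in proportion to their duality gaps is expensive, so cheap variants recompute the gaps only once per epoch. We show that this shortcut can lose a factor of $n$ in the number of iterations, and that no specially constructed data are needed.

We consider the hinge loss SVM with a bias feature. Its $n$ datapoints are drawn from *any* fixed bounded distribution that is not linearly separable and gives no mass to hyperplanes. Let $\lambda=1/(Cn)$ for a sufficiently large constant $C$, and start from zero. Uniform and exact gap-wise sampling halve the dual suboptimality in $\Theta(1)$ epochs in expectation, while once-per-epoch sampling needs $\Theta(n)$. With a share $\sigma\le 1/2$ of uniform draws, it needs $\Theta(\min\{n,1/\sigma\})$.

This lower bound comes from an event whose probability is bounded below independently of $n$, but may be very small. For large $C$ we also prove high-probability bounds for general refresh intervals. They are tight from suitably interior dual points, and they give an unbounded slowdown from zero. A separate constructed example shows a loss of order $n$ for the residual-based heuristics on the smoothed hinge loss SVM and the Lasso.

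**Keywords.** *adaptive sampling, gap-wise sampling, stale probabilities, stochastic coordinate descent, lower bounds, svm*

## Chapter 1. Introduction

Stochastic Coordinate Descent (SCD) leaves the choice of the next coordinate to the user. The thesis of Perekrestenko [9] bases this choice on the current iterate. Its Theorem 4.13 gives a convergence rate for *ada-gap*, which samples each coordinate in proportion to its duality gap.

An epoch of ada-gap costs $n$ passes over the data, and the thesis leaves a trade-off open. Its adaptive schemes with guarantees are expensive. Its cheap ones, *adaptive+* and *ada-division*, have no guarantees. The cheap schemes compute their weights once per epoch and divide the weight of each sampled coordinate by a parameter $m$. The natural improvement is to treat ada-gap in the same way, and the conference version [10] does so, with $m=1$, under the name *gap-per-epoch*.

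In this work we show that the convergence rate does not survive this change. The obstruction is present in every classification problem with a bias feature. The constant classifier $+1$ gives each positive datapoint margin exactly one, and hence zero gap. Weights computed at this classifier select only negative datapoints. A few updates then lead close to the constant classifier $-1$, and the rest of the epoch achieves almost nothing. The next epoch leads back. The main work is to prove that SCD enters this cycle and stays in it.

**Contributions.** Let the gaps be recomputed every $\tau\le n$ iterations, let a share $\sigma\le1/2$ of the draws be uniform, and put $\Lambda=\min\{\tau,1/\sigma\}$. The first three results hold for every fixed $m\ge1$, every distribution described in the abstract, and large $n$.

- For the hinge loss started at zero, with $\tau=n$ and a fixed, sufficiently large $C=1/(\lambda n)$, the expected number of epochs needed to halve the suboptimality is $\Theta(\Lambda)$ (Theorem 4.6).
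- Suppose that $\lambda\tau$ is small and a constant fraction of each class has dual variables well inside their box. Then, with high probability, the dual iterate barely moves for $\Omega(\Lambda/\lambda)$ iterations (Theorem 4.3). For the absolute loss this gives the exact order of the running time from zero (Corollary 4.4).
- For the hinge loss started at zero, the slowdown relative to uniform sampling tends to infinity in probability as $C$ and $\Lambda$ grow (Theorem 4.7).
- On a constructed example, adaptive+ and ada-division lose a factor of order $n$ for every $m$. We need small $\lambda$ for the former, and exact line search and the residuals of [10] for the latter (Chapter 5).

Chapter 2 reviews earlier work and Chapter 3 fixes the setting. Chapter 4 proves a core lemma and derives the lower bounds from it. Chapter 5 treats the residual-based heuristics and compares costs. Chapter 6 concludes.

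## Chapter 2. Related work

This chapter reviews what is known about adaptive sampling with outdated information.

Shalev-Shwartz and Zhang (2013) [12] proved primal-dual rates for uniform sampling on the SVM dual, and Dünner et al. (2016) [3] extended such rates to general convex regularizers. Csiba et al. (2015) [2] introduced sampling by dual residuals. They also proposed AdaSDCA+, the heuristic with one refresh per epoch and division by $m$ that [9] adopts.

Gap-wise sampling is due to Osokin et al. (2016) [8]. It was carried over to coordinate descent in [9, 10] and to conditional random fields by Le Priol et al. (2018) [6]. These analyses assume current gaps. The effect of staleness was measured experimentally in [8] and by Dünner et al. (2017) [4]. Their implementations update individual gap estimates along the way, and our theorems do not cover them.

Guarantees with inexact information need something extra. Stich et al. (2017) [13] maintain valid bounds on the gradient. Salehi et al. (2018) [11] assume that their estimates stay comparable to the true values between refreshes. Coleman (2026) [1] reports experimental instability of residual-weighted sampling in asynchronous Kaczmarz iterations, where the updates are stale as well. In our setting every update is exact.

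The closest lower bound in spirit is that of Sun and Ye (2021) [15], who separate cyclic from randomized coordinate descent on a particular matrix. We know of no earlier lower bound for periodically refreshed gaps.

Our proofs borrow two standard ideas. Updates within one class contract as in the randomized Kaczmarz method [14]. Returns to a small set are controlled by drift conditions, as in Hajek [5] and Meyn and Tweedie [7].

## Chapter 3. Preliminaries

This chapter states the problem, the algorithm and the assumption on the data, and collects elementary estimates.

### 3.1 Primal-dual setting

We are given datapoints $a_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$, $i\in[n]$. Let $C=1/(\lambda n)\ge1$ and $r_i=1-y_ia_i^\top w$. We consider the pair

$$
\min_{\alpha\in I^n}\Big[D(\alpha):=\tfrac12\|w(\alpha)\|^2-\sum_i\alpha_i\Big],\qquad
\min_{w\in\mathbb R^d}\Big[P(w):=\tfrac12\|w\|^2+\sum_i\max_{s\in I}sr_i\Big],
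$$

where $w(\alpha)=\sum_i\alpha_iy_ia_i$. The interval $I=[0,C]$ gives the **hinge loss**, and $\lambda P$ is then the usual SVM objective. The interval $I=[-C/2,C/2]$ gives the **absolute loss**. Strong duality holds: $\min D=-\min P$.

Let $s_i\le C$ be the distance from $\alpha_i$ to the endpoint of $I$ in the direction of $r_i$. The duality gap decomposes as

$$
G=P(w(\alpha))+D(\alpha)=\sum_iG_i,\qquad G_i=s_i|r_i|.
$$

We measure suboptimality on the usual scale, $\varepsilon_D(\alpha)=\lambda(D(\alpha)-\min D)$. We write $M=\sum_i\alpha_i$, and $M_y$ for the part of this sum over class $y$.

### 3.2 Stochastic Coordinate Descent with stale gaps

The parameters are an integer $1\le\tau\le n$ and reals $m\ge1$ and $0\le\sigma\le1/2$. Recall that $\Lambda=\min\{\tau,1/\sigma\}$.

> **Algorithm 1.** Start from $\alpha^{(0)}\in I^n$ with $D(\alpha^{(0)})\le0$. For $t=0,1,\dots$:
>
> 1. If $\tau$ divides $t$, set $q_j=G_j$ for all $j$, and stop if $G=0$.
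> 2. Draw $i$ with probability $\sigma/n+(1-\sigma)q_i/\sum_jq_j$.
> 3. Add to $\alpha_i$ the increment $\Delta$ that minimizes $D$ along coordinate $i$.
> 4. Replace $q_i$ by $q_i/m$.

A *round* consists of the $\tau$ iterations between refreshes, and an *epoch* consists of $n$ iterations. With $\sigma=0$, the case $\tau=1$ is ada-gap, and the case $\tau=n$, $m=1$ is gap-per-epoch. The *length* of a sequence of updates is $\sum|\Delta|$.

### 3.3 Data

**Assumption 3.1.** *The pairs $(a_i,y_i)$ are independent copies of a pair $(a,y)$ whose distribution does not depend on $n$ and has the following properties.*

1. *The first coordinate of $a$ is $1$, and $\|a\|\le R$.*
2. *$\Pr(a^\top u=0)=0$ for every $u\ne0$.*
3. *No $u$ satisfies $ya^\top u>0$ almost surely.*

This assumption is in force through Chapter 4. "For large $n$" means for almost every data sequence and all $n$ beyond a threshold, which may depend on the sequence and on the constants fixed in the statement. After the next lemma, all probabilities refer to the algorithm alone.

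**Lemma 3.2.** *There is a constant $\delta\in(0,1]$, and for each $\eta>0$ a constant $\delta_\eta\in(0,1]$, such that for large $n$ and all $u\in\mathbb R^d$,*

$$
\#\{i:y_ia_i^\top u\le-\delta\|u\|\}\ge\delta n, \tag{3.1}
$$

$$
\#\{i:|a_i^\top u|<\delta_\eta\|u\|\}\le\eta n. \tag{3.2}
$$

**Proof.** It suffices to consider unit vectors. Suppose that for every $j$ some unit $u_j$ has $\Pr(ya^\top u_j\le-1/j)<2/j$. By Fatou's lemma, a limit point $u$ has $\Pr(ya^\top u<0)=0$, which contradicts properties 2 and 3. So for some $\delta$ we have $\Pr(ya^\top u\le-\delta)\ge2\delta$ for all unit $u$.

Similarly, unit vectors with $\Pr(|a^\top u_j|<1/j)>\eta/2$ for every $j$ would have a limit point with $\Pr(a^\top u=0)\ge\eta/2$. This contradicts property 2.

By the Vapnik–Chervonenkis theorem [16], the empirical frequencies of halfspaces and slabs almost surely converge uniformly to their probabilities. Both claims follow. □

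For a run started at zero, let $T$ be the first iteration with $\varepsilon_D\le\varepsilon_D(0)/2$. By (3.1), every $w$ has $\delta n$ datapoints with $r_i\ge1$, so $\varepsilon_D(0)=\lambda\min P\ge\delta/2$. Since $D\ge-M$,

$$
\lambda M\ge\delta/4\quad\text{at iteration }T. \tag{3.3}
$$

### 3.4 Basic estimates

Let $e_1$ be the first basis vector, so that $\pm e_1$ are the two constant classifiers. Put

$$
u_y=w-ye_1,\qquad \rho(w)=\min\{\|u_{+1}\|,\|u_{-1}\|\}.
$$

A datapoint of class $y$ has $r_i=-ya_i^\top u_y$. Primes denote values after an update.

**Lemma 3.3.** *An update of a coordinate $i$ of class $y$ has the sign of $r_i$ and size $|\Delta|=\min\{s_i,|r_i|/\|a_i\|^2\}\le\|u_y\|$. Moreover,*

$$
D-D'\ge\tfrac12\Delta r_i\ge\tfrac12\Delta^2, \tag{3.4}
$$

$$
\|u_y'\|^2\le\|u_y\|^2-\Delta r_i, \tag{3.5}
$$

$$
\|w'\|^2\le\|w\|^2+2\Delta-\Delta r_i\le\|w\|^2+1. \tag{3.6}
$$

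*Along any run, $\varepsilon_D\le1$, $\|w\|^2\le2/\lambda$ and $\sum\Delta^2\le2/\lambda$. Any $t$ updates have length at most $\sqrt{2t/\lambda}$.*

**Proof.** An increment $\Delta$ lowers $D$ by $\Delta r_i-\Delta^2\|a_i\|^2/2$. Maximizing this expression gives the formula for $\Delta$. Since $\|a_i\|\ge1$, it also gives $\Delta r_i\ge\Delta^2\|a_i\|^2\ge\Delta^2$, and (3.4) follows. Expanding the squares with $w'=w+\Delta ya_i$ gives (3.5) and (3.6).

The remaining claims follow from $-1/\lambda\le-M\le D\le0$, from (3.4), and from the Cauchy–Schwarz inequality. □

We will sometimes *kill* a run at a stopping time. All potentials and increments count as zero from then on.

**Lemma 3.4.** *Let $W,p,\kappa>0$. Suppose that whenever the run is alive and $\|w\|\ge W$, the next update lowers $\|w\|$ by at least $\kappa$ with conditional probability at least $p$. Then*

$$
\mathbb E\,e^{\|w^{(t)}\|}\le e^{-\gamma t}e^{\|w^{(0)}\|}+K, \tag{3.7}
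$$

*where $\gamma,K>0$ depend only on $W,p,\kappa$.*

**Proof.** Enlarge $W$ until $e^{-\gamma}:=(1-p)e^{1/(2W)}+pe^{-\kappa}<1$. By (3.6), a norm of at least $W$ grows by at most $1/(2W)$, and a smaller norm stays below $W+1$. So the conditional expectation of $e^{\|w'\|}$ is at most $e^{-\gamma}e^{\|w\|}+e^{W+1}$. Iterating gives (3.7). □

**Definition 3.5 (Balanced point).** *Let $b(x)$ be the distance from $x\in I$ to the nearer endpoint of $I$, and let $B_y(\alpha)=\sum_{i:y_i=y}b(\alpha_i)$. The point $\alpha$ is $\theta$-balanced if $B_y(\alpha)\ge\theta nC=\theta/\lambda$ for both classes.*

## Chapter 4. Theoretical analysis of stale gap-wise sampling

In this chapter we first show that, near a balanced point, a round has average length $O(1+\tau\sigma)$ once an initial cost has been paid. We then turn this into bounds on the running time.

### 4.1 Core lemma

We measure distances to the constant classifiers with the increasing function

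$$
\varphi(x)=\min\{1,\sqrt x\}\,e^x .
$$

The square root makes rare disturbances near zero affordable, and the exponential controls large distances. For $x\ge0$,

$$
x\le e^x-1\le\varphi(x)\le e^x,\qquad \varphi(x+4)\le e^5(1+\varphi(x)). \tag{4.1}
$$

**Lemma 4.1.** *Fix $\theta\in(0,1]$. There are constants $\Lambda_0,K,\gamma>0$, depending only on the distribution, $m$ and $\theta$, such that the following holds for either loss, large $n$ and $\Lambda\ge\Lambda_0$.*

*Let a round start at a $2\theta$-balanced point with primal vector $w^{(0)}$. Kill the run just after the first update that brings its length above $\theta/\lambda$. Then (3.7) holds, and the length $L_k$ of the first $k$ rounds, including the killing update, satisfies*

$$
\mathbb E L_k\le K\tau\Big(\frac k\Lambda+\varphi(\rho(w^{(0)}))\Big). \tag{4.2}
$$

**Proof.** We enlarge $\Lambda_0$ finitely many times, using $\tau\ge\Lambda_0$ and $\sigma\le1/\Lambda_0$.

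*Step 1: good coordinates.* Consider an iteration at which the run is alive. Let $\beta_i\le C/2$ be the smallest value of $b(\alpha_i)$ so far. Since $b$ is $1$-Lipschitz, the $\beta_i$ of each class sum to at least $\theta nC$. So each class has at least $\theta n$ coordinates with $\beta_i\ge\theta C/2$. We call these coordinates *free*.

Mark values at the start of the current round by $\circ$. Choose the class $y$ so that

$$
x^\circ:=\|u_y^\circ\|\ge\|u_{-y}^\circ\|=\rho^\circ .
$$

Then $1\le x^\circ\le\rho^\circ+2$. Write $x=\|u_y\|$ for the current distance, and let $\bar\delta=\delta_{\theta/4}$. A free coordinate $i$ of class $y$ is *good* if

- $|a_i^\top u_y^\circ|\ge\bar\delta x^\circ$,
- $|a_i^\top u_y|\ge\bar\delta x$, and
- it has been drawn at most $4/\theta$ times in this round.

By (3.2) and $\tau\le n$, each condition excludes at most $\theta n/4$ coordinates. So at least $\theta n/4$ are good. Each has weight $q_i\ge(\theta C/2)\bar\delta x^\circ m^{-4/\theta}$, and their total weight is at least

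$$
2p\cdot nCRx^\circ,\qquad\text{where } p:=\frac{\theta^2\bar\delta\,m^{-4/\theta}}{16R}.
$$

Every weight is at most $CRx^\circ$, and the weights of class $-y$ are at most $CR\rho^\circ$. Conditionally on the past, the next draw therefore satisfies

$$
\Pr(\text{good})\ge p,\qquad \Pr(\text{class }-y)\le(\sigma+\rho^\circ)/p. \tag{4.3}
$$

A good update has $|r_i|\ge\bar\delta x$ and $|\Delta|\ge\min\{\theta/2,\bar\delta x/R^2\}$. Put $\kappa=\theta\bar\delta^2/(4R^2)$. Using (3.5) for the second inequality, we obtain

$$
\Delta r_i\ge2\kappa x\min\{1,x\},\qquad x'\le x-\kappa\min\{1,x\},\qquad \varphi(x')\le e^{-\kappa/2}\varphi(x). \tag{4.4}
$$

*Step 2: large primal vectors.* If $\|w\|\ge1+4/\bar\delta$, then $x\ge4/\bar\delta$ and $x\ge\|w\|/2$. A good update then has $|r_i|\ge4$, so $2\Delta\le\Delta r_i/2$. By (3.6) and (4.4),

$$
\|w'\|^2\le\|w\|^2-\kappa x\le(\|w\|-\kappa/4)^2 .
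$$

Lemma 3.4 now gives (3.7).

Put $U=e^{\rho(w)}-1$, and note that $|\rho(w)-\|w\||\le1$. Until Step 5, expectations are conditional on the start of the round, and a subscript $t$ counts iterations within it. Applying (3.7) from that start gives a constant $K_1\ge1$ with

$$
\mathbb E U_t\le e^{2-\gamma t}U^\circ+K_1. \tag{4.5}
$$

We take $\Lambda_0$ so large that $e^{2-\gamma\tau}\le1/2$.

*Step 3: rounds that start near a constant classifier.* An update in class $y$ does not increase $x$. An update in class $-y$ does not increase $\|u_{-y}\|$, so it gives $x'\le x+4$. By (4.1), (4.3) and (4.4),

$$
\mathbb E[\varphi(x')\mid\text{past}]\le\big(1-p(1-e^{-\kappa/2})\big)\varphi(x)+\frac{e^5}{p}(\sigma+\rho^\circ)(1+\varphi(x)).
$$

Choose $\rho_1\in(0,1]$ so small that the total coefficient of $\varphi(x)$ is at most $1-\frac p2(1-e^{-\kappa/2})$ whenever $\sigma,\rho^\circ\le\rho_1$. Take $\Lambda_0\ge1/\rho_1$.

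Suppose that $\rho^\circ\le\rho_1$. Then $x^\circ\le3$. Iterating, and decreasing $\gamma$ if needed, we get

$$
\mathbb E\varphi(x_t)\le K_2(e^{-\gamma t}+\sigma+\rho^\circ). \tag{4.6}
$$

Thus a round that starts near one constant classifier tends to end near the other. We have $|\Delta|\le x\le\varphi(x)$ in class $y$ and $|\Delta|\le x+2$ in class $-y$. Summing (4.6) over $t$ and using (4.3) gives

$$
\mathbb E[\text{length of the round}]\le K(1+\tau\sigma+\tau\rho^\circ). \tag{4.7}
$$

*Step 4: a potential for all rounds.* Choose $0<\rho_0\le\rho_1$ with $4K_2\sqrt{\rho_0}\le1$. For a constant $\nu\in(0,1]$ fixed below, define

$$
V=\min\{\sqrt{\rho(w)},\sqrt{\rho_0}\}+\nu U .
$$

By (4.1), $V\le2\varphi(\rho(w))\le2\varphi(x)$. We claim that for some constant $c>0$,

$$
\mathbb E V_\tau\le(1-c)V^\circ+2K_2(e^{-\gamma\tau}+\sigma). \tag{4.8}
$$

*Case (a): $\rho^\circ\le\rho_0$.* The claim follows from (4.6), because $2K_2\rho^\circ\le\sqrt{\rho^\circ}/2\le V^\circ/2$.

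*Case (b): $\rho^\circ>\rho_0$ and $U^\circ\ge4K_1$.* Here $V^\circ\le2U^\circ$, so (4.5) gives

$$
\mathbb E V_\tau\le\sqrt{\rho_0}+\tfrac34\nu U^\circ\le(1-\nu/8)V^\circ .
$$

*Case (c): $\rho^\circ>\rho_0$ and $U^\circ<4K_1$.* Throughout the round, $\mathbb E U_t\le K_3:=(4e^2+1)K_1$. By (4.4), there is a constant $\ell$ such that $\ell$ consecutive good updates bring any $x\le2K_3+2$ below $\rho_0/4$. Take $\Lambda_0\ge\ell$.

By Markov's inequality, $U_{\tau-\ell}\le2K_3$ with probability at least $1/2$. Also $x\le U+2$. So, with probability at least $\pi:=p^\ell/2$, the run is killed or the round ends with $\rho(w)\le\rho_0/4$. Therefore

$$
\mathbb E V_\tau\le(1-\pi/2)\sqrt{\rho_0}+\nu(U^\circ/2+K_1).
$$

Neither $\pi$ nor $\rho_0$ depends on $\nu$. We set $\nu=\pi\sqrt{\rho_0}/(4K_1)$ and obtain $\mathbb E V_\tau\le V^\circ-\pi\sqrt{\rho_0}/4$. Since $V^\circ\le1+4K_1$, this proves (4.8).

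*Step 5: summation.* Every round has conditional expected length at most $K(1+\tau\sigma+\tau V^\circ)$. In case (a) this follows from (4.7) and $\rho^\circ\le V^\circ$. In the other cases it follows from $|\Delta|\le U+2$, from (4.5), and from $V^\circ=\sqrt{\rho_0}+\nu U^\circ$.

By (4.8), the expected values of $V^\circ$ over the first $k$ rounds sum to at most

$$
\frac2c\,\varphi(\rho(w^{(0)}))+\frac{2K_2k}{c}\,(e^{-\gamma\tau}+\sigma).
$$

Finally, $\tau e^{-\gamma\tau}$ is bounded and $1+\tau\sigma\le2\tau/\Lambda$. This gives (4.2). □

### 4.2 Upper bound

The standard descent argument [12, 8], applied only to the first draw of each round and to the uniform draws, gives the bound that we will match.

**Proposition 4.2.** *For either loss, Algorithm 1 reaches $\varepsilon_D\le\varepsilon$ in at most $8R^2\Lambda/(\lambda\varepsilon)$ iterations in expectation. The same bound with $\Lambda=1$ holds for uniform sampling.*

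**Proof.** By Lemma 3.3, updating coordinate $i$ lowers $D$ by at least

$$
\tfrac12\min\{G_i,\,G_i^2/(RC)^2\}\ge\psi(G_i),\qquad \psi(x):=\frac{x^2}{2(x+R^2C^2)}.
$$

The function $\psi$ is convex and increasing on $[0,\infty)$. Both a uniform draw and a draw from current gaps have $\mathbb E G_i\ge G/n\ge C\varepsilon_D$. By Jensen's inequality, either draw lowers $\varepsilon_D$ by at least $\lambda\varepsilon_D^2/(4R^2)$ in expectation.

Let $\Phi(x)=\int_0^x\min\{\varepsilon^{-2},s^{-2}\}\,ds\le2/\varepsilon$. While $\varepsilon_D>\varepsilon$, the expected decrease of $\Phi(\varepsilon_D)$ at iteration $t$ is at least $\omega_t\lambda/(4R^2)$. Here $\omega_t=1$ at the start of a round and $\omega_t=\sigma$ otherwise. Since $\sum_{t<N}\omega_t\ge N/\Lambda$ for every $N$, summing up to the hitting time proves the claim. For uniform sampling take $\omega_t=1$ throughout. □

In particular,

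$$
\mathbb E T\le\frac{32R^2}{\delta}\cdot\frac\Lambda\lambda. \tag{4.9}
$$

By (3.3) and Lemma 3.3, every selection rule has $T\ge\delta^2/(32\lambda)$. So uniform sampling and ada-gap both have $\mathbb E T=\Theta(1/\lambda)$.

### 4.3 Runs through a balanced point

**Theorem 4.3.** *Fix $\theta,\zeta,\eta\in(0,1)$. There is a constant $c>0$, depending only on these numbers, the distribution and $m$, such that the following holds for either loss, large $n$ and $\lambda\tau\le c$.*

*If the iterate at a stopping time is $3\theta$-balanced, then with conditional probability at least $1-\eta$ the next $\lfloor c\Lambda/\lambda\rfloor$ updates have length at most $\zeta/\lambda$.*

**Proof.** We may assume $\zeta\le\theta$. If $\Lambda<\Lambda_0$, Lemma 3.3 bounds the length by $\sqrt{2c\Lambda_0}/\lambda$, which suffices for small $c$.

Otherwise, finish the current round and run $\lceil t_0/\tau\rceil$ more, where $t_0=\sqrt{2/\lambda}/\gamma$. These updates have length at most $\sqrt{2\lambda(t_0+2\tau)}/\lambda$. Since $\lambda\le\lambda\tau\le c$, this is at most $\zeta/(2\lambda)$ for small $c$. So all these iterates are $2\theta$-balanced, and (3.7) applies to the full rounds without killing. As $\|w\|\le\sqrt{2/\lambda}$ at their start, at their end we have

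$$
\mathbb E\varphi(\rho(w))\le\mathbb E\,e^{\|w\|+1}\le e(1+K).
$$

Now apply Lemma 4.1 to the next $k=\lceil c\Lambda/(\lambda\tau)\rceil$ rounds. If their length exceeds $\zeta/(2\lambda)$, so does $L_k$. By Markov's inequality, this has probability at most

$$
\frac{2K}{\zeta}\,\lambda\tau\Big(\frac k\Lambda+e(1+K)\Big)\le\frac{2K}{\zeta}\big(2+e(1+K)\big)c,
$$

which is at most $\eta$ for small $c$. □

**Corollary 4.4.** *Consider the absolute loss started at zero. For every $\eta\in(0,1)$ there are constants $c,K>0$ such that, for large $n$ and $\lambda\tau\le c$,*

$$
\Pr\big(c\Lambda/\lambda<T\le K\Lambda/\lambda\big)\ge1-\eta .
$$

**Proof.** By (3.1) with $u=\pm e_1$, each class has at least $\delta n$ datapoints. So zero is $(\delta/2)$-balanced. The lower bound follows from (3.3) and Theorem 4.3 with $\zeta=\delta/8$. The upper bound follows from (4.9) and Markov's inequality. We allow failure probability $\eta/2$ for each. □

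### 4.4 Hinge loss started at zero

For the hinge loss, zero is a vertex of the box, so we must show that the run becomes balanced. We use the inequality

$$
|x-x'|\le b(x)+b(x')+2(x-x')^2/C\qquad(x,x'\in I). \tag{4.10}
$$

If $x$ and $x'$ share their nearer endpoint, the first two terms suffice. Otherwise $|x-x'|+b(x)+b(x')=C$. The first two terms then suffice when $|x-x'|\le C/2$, and the last term suffices when $|x-x'|>C/2$.

The next lemma controls the quadratic term. Let $T'\le T$ be the first iteration with $\lambda M\ge\delta/8$.

**Lemma 4.5.** *Consider the hinge loss started at zero, with $n$ large. Fix a window of $h$ consecutive iterations, and count only its updates made at iterations $t<T'$. Let $Y_i$ be their length on coordinate $i$, let $Z=\sum_iY_i^2$, and let $Q=\sum\Delta^2$. Then*

$$
\mathbb E Z\le K(1+h/n)\,\mathbb E Q,
$$

*where $K$ depends only on the distribution and $m$.*

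**Proof.** At a refresh before $T'$, inequality (3.1) gives

$$
G\ge C\sum_i[r_i]_+-M\ge nC\big(\delta+\delta^2\|w\|-\delta/8\big)\ge\tfrac12\delta^2nC(1+\|w\|).
$$

Also $G_i\le CR(1+\|w\|)$. So $G_i/G\le K_0/n$ with $K_0=2R/\delta^2$.

Suppose that each coordinate $j$ has been drawn $N_j$ times since the refresh. As $\sum_jN_j\le n$, Jensen's inequality gives $\sum_j(G_j/G)m^{-N_j}\ge m^{-K_0}$. So every sampling probability before $T'$ is at most $K_4/n$, where $K_4=K_0m^{K_0}$.

Put $\xi=n/(K_4h)$. An update of coordinate $i$ raises $Z$ by

$$
2Y_i|\Delta|+\Delta^2\le\xi Y_i^2+(1+1/\xi)\Delta^2 .
$$

The conditional expectation of $\xi Y_i^2$ is at most $Z/h$. Iterating over the window gives $\mathbb E Z\le e(1+K_4h/n)\,\mathbb E Q$. □

We can now prove the main result.

**Theorem 4.6.** *Let Assumption 3.1 hold and fix $m\ge1$. There is a constant $C_0$ such that for every fixed $C\ge C_0$ there are constants $c,K>0$ with the following property.*

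*Run Algorithm 1 on the hinge loss from zero, with $\lambda=1/(Cn)$ and $\tau=n$. For large $n$ and all $\sigma\in[0,1/2]$,*

$$
\Pr(T\ge cn\Lambda)\ge c,\qquad \mathbb E T\le Kn\Lambda .
$$

*In particular, for $\sigma=0$ the expected number of epochs is $\Theta(n)$, against $\Theta(1)$ for uniform sampling and ada-gap.*

**Proof.** The upper bound is (4.9). For the lower bound we take $C_0\ge32/\delta$.

*Step 1: the first epoch creates a balanced point.* At any time in the first epoch, let $Q$ be the sum of the squared increments so far. By (3.4),

$$
Q\le-2D\le2M\le2\sqrt{nQ}.
$$

Hence $Q\le4n$ and $M\le2n$. So $\lambda M\le\delta/16$, and $T\ge T'>n$.

All weights start at $C$. At any time, at least $\delta n$ coordinates have $r_i\ge1+\delta\|w\|$. At most $4n/C\le\delta n/4$ coordinates have $\alpha_i>C/2$, and at most $\delta n/4$ have been drawn more than $4/\delta$ times. So with conditional probability at least $p_0:=\delta m^{-4/\delta}/4$, the next update has

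$$
r_i\ge1+\delta\|w\|\qquad\text{and}\qquad\Delta\ge1/R^2 .
$$

Such an update lowers $D$ by at least $1/(2R^2)$. If $\|w\|\ge2/\delta$, then by (3.6) it also lowers $\|w\|$ by at least $\delta/(4R^2)$.

Fix any iteration $t\in[n/2,n]$. The following estimates have constants that do not depend on $C$ or $t$.

- By Lemma 3.4, $\mathbb E\,e^{\|w^{(t)}\|}$ is bounded.
- By Lemma 4.5, $\mathbb E\|\alpha^{(t)}\|^2=O(n)$.
- The number of updates of the above kind dominates a binomial variable with parameters $t$ and $p_0$. So with probability tending to one, $M\ge-D\ge6\beta n$, where $\beta=p_0/(48R^2)$.

The difference $M_{+1}-M_{-1}$ is the first coordinate of $w$, and by (3.6) it is at most $\sqrt n$ in absolute value. Hence there are constants $W,K_5$ such that, with probability at least $1/2$,

$$
\|w^{(t)}\|\le W,\qquad\|\alpha^{(t)}\|^2\le K_5n,\qquad M_{+1},M_{-1}\ge2\beta n. \tag{4.11}
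$$

Take $C_0\ge2K_5/\beta$. On the event (4.11), inequality (4.10) with $x'=0$ gives $B_y\ge M_y-2K_5n/C\ge\beta n$. So $\alpha^{(t)}$ is $3\theta$-balanced, with $\theta=\beta/(3C)$.

*Step 2: the epoch ends near a constant classifier.* Let $K,\Lambda_0$ be the constants of Lemma 4.1 for this $\theta$. If $\Lambda<\Lambda_0$, the theorem follows from $T>n$. Otherwise put $\omega=\theta/(4K)$. With $\kappa$ as in (4.4), choose a constant $\ell$ such that $e^{-\kappa\ell/2}\varphi(W+1)\le\omega$. Apply Step 1 with $t=n-\ell$.

The last $\ell$ updates have length at most $\ell C\le\theta/\lambda$ for large $n$. On the event (4.11), each of them therefore starts with at least $\theta n$ coordinates of class $+1$ satisfying $b(\alpha_i)\ge\theta C/2$. At least $\theta n/2$ of these satisfy $|a_i^\top u_{+1}|\ge\delta_{\theta/4}\|u_{+1}\|$ and have been drawn at most $4/\theta$ times.

Since all weights started equal, one of these coordinates is drawn with conditional probability at least $p_1:=\theta m^{-4/\theta}/4$. Its update obeys (4.4) with $x=\|u_{+1}\|$. So with probability at least $p_1^\ell/2$, the epoch ends at a $2\theta$-balanced point with $\varphi(\rho(w))\le\omega$.

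*Step 3: the run stays slow.* From such a point, apply Lemma 4.1 with $k=\lfloor\omega\Lambda\rfloor$. Since $\lambda\tau=1/C\le1$,

$$
\Pr(L_k>\theta/\lambda)\le\frac K\theta\Big(\frac k\Lambda+\omega\Big)\le\frac12 .
$$

If $L_k\le\theta/\lambda$, the run is not killed, and $\lambda M\le\delta/16+\theta<\delta/4$ throughout the first $k+1$ epochs. By (3.3), $T>(k+1)n\ge\omega n\Lambda$. This happens with probability at least $p_1^\ell/4$. □

The probability in Theorem 4.6 may be very small. For weaker regularization, however, almost every run is slow.

**Theorem 4.7.** *Let Assumption 3.1 hold, and fix $m\ge1$, $L>0$ and $\eta\in(0,1)$. There is a constant $K$ such that, for large $n$ and whenever $C\ge K$ and $\Lambda\ge K$, Algorithm 1 on the hinge loss started at zero satisfies*

$$
\Pr(T>L/\lambda)\ge1-\eta .
$$

**Proof.** We show that a fast run passes through a balanced point, where Theorem 4.3 slows it down.

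Cover the first $L/\lambda$ iterations by $J=\lceil L/\omega\rceil$ consecutive windows of $h=\lceil\omega/\lambda\rceil$ iterations, with $\omega>0$ chosen below. Let $Z_j$ be the quantity of Lemma 4.5 for window $j$. Since $h/n\le\omega C+1$ and $\sum\Delta^2\le2/\lambda$, that lemma gives

$$
\mathbb E\Big[\frac\lambda C\sum_jZ_j\Big]=O(\omega+1/C).
$$

Fix $\omega$ small enough that, for all large $C$, with probability at least $1-\eta/2$,

$$
\frac\lambda C\sum_jZ_j\le\frac\delta{256}. \tag{4.12}
$$

Put $\theta=\delta/(768J)$. We claim that if (4.12) holds and $T'\le L/\lambda$, then some iterate up to $T'$ is $3\theta$-balanced.

Suppose not. Colour each of these iterates by a class $y$ with $B_y<3\theta/\lambda$. For two iterates of colour $y$ in window $j$, inequality (4.10) shows that their values of $M_y$ differ by at most $6\theta/\lambda+2Z_j/C$. Since $M=2M_y-ye_1^\top w$, their values of $M$ differ by at most

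$$
d_j:=12\theta/\lambda+4Z_j/C+2\sqrt{2/\lambda}.
$$

Truncate the window at $T'$, and take its last iterate that has the same colour as its first. Either this is the final iterate, or its successor has the colour of the final iterate. A single update changes $M$ by at most $C$. So $M$ grows by at most $2d_j+C$ over the window. Summing over the windows gives

$$
\frac\delta8\le24\theta J+\frac{8\lambda}C\sum_jZ_j+J\Big(4\sqrt{2\lambda}+\frac1n\Big)\le\frac\delta{16}+J\Big(4\sqrt{2/n}+\frac1n\Big).
$$

This is false for large $n$, which proves the claim.

At the first $3\theta$-balanced iterate up to $T'$, if there is one, we have $\lambda M\le\delta/8+1/n$. Apply Theorem 4.3 there with $\zeta=\delta/16$ and failure probability $\eta/2$, and let $c$ be its constant. Its hypothesis holds when $C\ge1/c$, because $\lambda\tau\le1/C$.

Outside its failure event, $\lambda M<\delta/4$ for $\lfloor c\Lambda/\lambda\rfloor$ further iterations. For $\Lambda\ge L/c$, inequality (3.3) then gives $T>L/\lambda$. So $T\le L/\lambda$ requires either this failure event or the failure of (4.12). □

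## Chapter 5. Applications

The cheap schemes of [9] use dual residuals in place of gaps. In this chapter we show that the same alternation defeats them on a constructed example, for which Assumption 3.1 is not needed. We then compare computational costs.

Let $n$ be even, let $\varrho=1-1/n$, and take unit vectors $v_1,v_2\in\mathbb R^2$ with $v_1^\top v_2=-\varrho$.

### 5.1 Smoothed hinge loss SVM

Let half of the datapoints have $y_ia_i=v_1$ and the other half have $y_ia_i=v_2$. The loss is $H(r)=\max_{0\le s\le1}(sr-s^2/2)$, which adds $\|\alpha\|^2/(2C)$ to $D$.

All norms are equal, so importance sampling coincides with uniform sampling. The scheme adaptive+ is Algorithm 1 with $\tau=n$, $\sigma=0$ and weights $q_i=|H'(r_i)-\alpha_i/C|$.

**Proposition 5.1.** *Fix an even $n$ and $m\ge1$, and start from zero. For all sufficiently small $\lambda$ and all $t\le n^2$, the expected duality gap $\mathbb E[\lambda G]$ after $t$ iterations is at most $2e^{-t/(2n)}$ for uniform sampling and at least $1/300$ for adaptive+.*

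**Proof.** Let $\lambda\to0$ along a fixed sequence of indices. The update tends to $\Delta=\max\{r_i,-\alpha_i\}$, the refreshed weights tend to $H'(r_i)$, and $\lambda G$ tends to $\frac1n\sum_iH(r_i)$. We first analyze this limit process. Its gap at $t=0$ is $1/2$.

After $j\ge1$ nonzero updates, one group has $r_i=0$ and the other has $r_i=(1+\varrho)\varrho^{j-1}$. This follows by induction. An update in the first group does nothing. An update in the second exchanges the roles of the groups and multiplies the residual by $\varrho$.

Under uniform sampling, $j-1$ is binomial with parameters $t-1$ and $1/2$. The gap is at most $\varrho^{j-1}$, so its expectation is at most

$$
\Big(1-\frac1{2n}\Big)^{t-1}<2e^{-t/(2n)} .
$$

Under adaptive+, each epoch after the first samples a single group and so makes exactly one nonzero update. Thus $j<2n$ during the first $n$ epochs. The positive residual is at least $2\varrho^{2n}\ge1/8$, and the gap is at least $1/256$.

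There are finitely many index sequences of length $n^2$. Along each of them the limiting total weight is always positive, so the probability of the sequence converges as $\lambda\to0$. Both bounds hold with slack in the limit, and hence they hold for small $\lambda$. □

### 5.2 Lasso

Consider $\frac12\|A\alpha-z\|^2+\lambda\|\alpha\|_1$, where $A$ has $n/2$ columns $v_1$ and $n/2$ columns $v_2$, and $v_1^\top z=v_2^\top z=1+\lambda$. Exact line search from zero follows the updates of the limit process above. The suboptimality starts at $n$ and equals $(n-\frac12)\varrho^{2(j-1)}$ after $j\ge1$ nonzero updates.

The definition of the dual residual in [9] leaves a choice of subgradient. We take the one nearest to $\alpha_i$, as in [10]. The group updated last then has zero residuals and zero gaps, so ada-division and gap-per-epoch make one nonzero update in each epoch after the first. After $n$ epochs their suboptimality is still at least $(n-\frac12)/256$. Uniform sampling has expected suboptimality at most $2ne^{-t/(2n)}$ after $t$ iterations.

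### 5.3 Comparison of computational complexity

Table 5.1 combines Theorem 4.6 with the costs per epoch from [9, 10]. Without uniform draws, the factor $n$ saved in each epoch returns in the expected number of epochs.

**Table 5.1.** Halving the suboptimality in the setting of Theorem 4.6.

| Sampling | Cost of an epoch | Expected number of epochs |
|---|---|---|
| uniform | $O(\mathrm{nnz})$ | $\Theta(1)$ |
| ada-gap | $O(n\cdot\mathrm{nnz})$ | $\Theta(1)$ |
| gaps once per epoch, any fixed $m$ | $O(\mathrm{nnz}+n\log n)$ | $\Theta(n)$ |
| the same, with uniform share $\sigma\le1/2$ | $O(\mathrm{nnz}+n\log n)$ | $\Theta(\min\{n,1/\sigma\})$ |

Here nnz is the number of nonzero entries of the data matrix.

## Chapter 6. Conclusion

We asked whether gap-wise sampling keeps its rate when the gaps are recomputed only periodically. For the hinge loss SVM with $\lambda=1/(Cn)$ and large fixed $C$, one refresh per epoch loses a factor $\Theta(n)$ in expectation on every distribution satisfying Assumption 3.1. No fixed division parameter repairs this. Mixing with uniform draws restores the rate exactly when their share stays bounded away from zero.

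The results have three limits. The constants depend on the distribution and may be extremely poor in high dimension, so the theorems are consistent with the favourable experiments in [9, 10]. For the hinge loss started at zero, the sharp factor is proved in expectation, and with high probability we prove only that the slowdown is unbounded. For the smoothed hinge loss and the Lasso, we prove the loss on a constructed example only.
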